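# Continuous Time Associative Bandits with $K$ Racing Algorithms: Sample Complexity Exponent $3-\frac1{K-1}$ and Regret Exponent $\frac34-\Theta(\frac1K)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a continuous time associative bandit problem in which a fixed number $K\ge2$ of algorithms share a processor while working on the same task. The first to finish earns a known fee and ends the task. The decision maker, who may also give up, observes only the reward and the delay. Running times may be dependent, unbounded or infinite.

For i.i.d. tasks with finitely many values of the side information, we show that the worst-case number of tasks needed to find a policy with an $\epsilon$-optimal rate of return is $\epsilon^{-3+1/(K-1)}$, up to logarithmic factors. We give an allocation rule whose regret after $n$ decisions is $\tilde O(n^{3/4-1/(16K-20)})$. For $K\ge9$ we prove a worst-case lower bound whose exponent exceeds $2/3$ and is at least $3/4-3/(4K+4)$. Thus $3/4$ is the smallest regret exponent valid for every fixed $K$. When time has a given price, the upper bound also holds for arbitrary task sequences fixed in advance.

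## 1 Introduction

In many applications of multi-armed bandits the scarce resource is time. György et al. [2007] modelled this by a computer centre that sees side information about each task, picks an algorithm for it, and wants to maximize its income per unit time. With finitely many options and bounded delays, they obtained nearly logarithmic regret in each fixed environment. They expected that letting a constant number of algorithms run simultaneously would cause little difficulty. They also raised the questions of unbounded delays and non-stochastic environments.

If the simultaneous algorithms work on different tasks, the main effect is that feedback arrives late. We study the case in which they work on the *same* task. Suppose that the centre owns $K$ exact solvers. It divides the processor among them in any time-varying way, is paid when one of them finishes, and may abandon a task that takes too long. A good schedule depends on the joint law of the running times. But a race ends with its first answer, so the centre never learns how long the losers would have needed.

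We show that the number of algorithms then enters the *exponent* of the learning rate. For fixed $K$, i.i.d. tasks and finite side information, the following hold in the worst case, up to logarithmic factors.

* Finding a policy whose rate of return is within $\epsilon$ of the optimum takes $\epsilon^{-3+1/(K-1)}$ tasks, for every $K\ge2$ (Theorem 9).
* Regret $n^{(3K-4)/(4K-5)}$ is attainable. For $K\ge9$, regret $n^{(3k+3)/(4k+6)}$ is unavoidable, where $k=\lfloor(K-1)/2\rfloor$ (Theorem 10). Both exponents are $3/4-\Theta(1/K)$, although they do not coincide.

The upper bounds need no assumption on the running times. For non-stochastic environments we fix the price of time, since vanishing regret for the rate itself is impossible in general games with variable stage durations [Mannor and Shimkin, 2008].

Rate maximization with one action per task has been developed further by Neely [2021] and Boursier et al. [2021], and with interruptions by Cayci et al. [2020] and Sharoff et al. [2020]. Schedules that interleave solvers were studied by Sayag et al. [2006] and Streeter et al. [2007]. The latter obtain regret of order $n^{2/3}$ for discrete running times by label efficient prediction [Cesa-Bianchi et al., 2005], which occasionally runs every solver even though the task is already solved. Streeter and Golovin [2008] treat weaker feedback, but compete with the best schedule only up to a constant factor. Our lower bound shows that, in continuous time and for $K\ge9$, the exponent $2/3$ cannot be reached if races stop at the first answer. In statistical terms a race is a competing risks experiment, and one fixed experiment of this kind does not identify the joint law [Tsiatis, 1975].

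Two results on pricing are technically close to ours. Castiglioni et al. [2026] learn a multivariate distribution function on a grid from $\tilde O(\epsilon^{-3})$ one-bit observations in any fixed dimension. Cesa-Bianchi et al. [2023] prove a regret lower bound with exponent $3/4$ in bilateral trade by hiding a good action that only costly actions can locate. We follow this general plan. The new difficulty is that every schedule, including every nearly optimal one, reveals the state of the task along its entire trajectory.

Our algorithm combines mirror descent over paths [Audibert et al., 2014] with the dyadic decomposition of orthants used in range searching [Bentley, 1980]. Its new part is the estimator. It discards the boxes that the current policy rarely visits, and measures each remaining box by a race along its least visited side. The regret lower bound hides a favourable group of tasks by subtracting a sparse-grid approximation [Smolyak, 1963] of the traces that the group would leave.

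Section 2 defines the problem and the algorithm. Section 3 collects the lemmata, Section 4 gives the main results, and Section 5 concludes.

## 2 The algorithm

There are $K\ge2$ algorithms, a finite set $\mathcal X$ of values of the side information, and a known fee $r(x)\in(0,1]$ for each $x\in\mathcal X$. Task $t$ consists of side information $x_t$ and a hidden vector of running times $\xi_t\in[0,\infty]^K$. For vectors, $z<y$ means strict inequality in every coordinate, and $|z|$ is the sum of the coordinates.

A *schedule* of length $\ell<\infty$ is a continuous, coordinatewise nondecreasing map $\pi:[0,\ell]\to[0,\infty)^K$ with $|\pi(s)|=s$. Here $\pi_i(s)$ is the processor time given to algorithm $i$ by time $s$. The task is unsolved as long as $\pi(s)<\xi_t$. Loading a task takes one unit of time, so the reward and the delay are
$$r_t(\pi)=r(x_t)\,\mathbb I\big(\pi(\ell)\not<\xi_t\big),\qquad \delta_t(\pi)=1+\int_0^\ell\mathbb I\big(\pi(s)<\xi_t\big)\,ds .$$
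The schedule of length zero drops the task.

In trial $t$ the decision maker sees $x_t$, selects $\pi_t$, and observes $r_t(\pi_t)$ and $\delta_t(\pi_t)$. Equivalently, it observes $\mathbb I(\pi_t(s)<\xi_t)$ for all $s$.

In a *stochastic environment* the pairs $(x_t,\xi_t)$ are i.i.d. with an arbitrary unknown law. A stationary policy $u$ assigns a schedule to each $x$. Let $r^u$ and $\delta^u$ be its expected reward and delay per task. Its gain is $\lambda^u=r^u/\delta^u$, and $\lambda^*=\sup_u\lambda^u\in[0,1]$. We call $u$ *$\epsilon$-optimal* if $\lambda^u\ge\lambda^*-\epsilon$. As in [György et al., 2007], the regret is
$$R_n=\lambda^*\sum_{t=1}^n\delta_t(\pi_t)-\sum_{t=1}^n r_t(\pi_t).$$

Given a price $\lambda>0$, the *profit* of a schedule is $g_t(\pi)=r_t(\pi)-\lambda\delta_t(\pi)$. For an arbitrary task sequence fixed in advance, let
$$R_n(\lambda)=\sup_u\sum_{t=1}^n g_t(u(x_t))-\mathbb E\sum_{t=1}^n g_t(\pi_t).$$

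Throughout,
$$\kappa=3-\frac1{K-1}.$$
The letter $C$ denotes constants depending only on $K$. The notation $\tilde O$ hides such constants, and powers of $\log(1/\epsilon)$ or $\log n$ whose degree depends only on $K$.

The algorithm has three parameters: a price $\lambda>0$, an accuracy $\epsilon=2^{-J}$ with integer $J\ge1$, and an exploration rate $\gamma\in(0,1]$. The unknown gain is dealt with in Corollary 4.

**Paths.** Let $h=\epsilon/\lambda$, let $N$ be the least power of two exceeding $2J/\epsilon+K$, and put
$$\mathcal Z=\{0,\dots,N-1\}^K,\qquad W=1+\epsilon N.$$
A *path* is a sequence $z_0=0,z_1,\dots,z_p$ in which each step increases one coordinate by one. It stands for the schedule that gives the corresponding algorithm $h$ units of time at each step.

For side information $x$, a path with $p<N$ has an *occupation vector* $m_\pi\in\mathbb R^{\mathcal Z}$. It equals $\epsilon$ at $z_0,\dots,z_{p-1}$, equals $r(x)$ at $z_p$, and is zero elsewhere. Its total mass is at most $W$. Let $\mathcal Q_x$ be the convex hull of these vectors. Put $y_t=\lceil\xi_t/h\rceil$ and $Y_t(z)=\mathbb I(z<y_t)$. Since at most one step is executed only partly,
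$$0\le g_t(\pi)-\big(r(x_t)-\lambda-\langle m_\pi,Y_t\rangle\big)\le\epsilon. \tag{1}$$

**Boxes.** A *side* $I$ is either the left half of a dyadic interval in $\{0,\dots,N-1\}$ or the whole range. In the first case $I^+$ denotes the right half. In the second, $I^+=\{N,N+1,\dots,\infty\}$.

A *box* is a product $B=I_1\times\dots\times I_K$ of sides, and $B^+=I_1^+\times\dots\times I_K^+$. Its *shape* is the vector of its side lengths. There are $\Lambda=(1+\log_2N)^K$ shapes. Boxes of one shape are disjoint, and so are the sets $B^+$. In one coordinate, $z<y$ holds exactly when $z\in I$ and $y\in I^+$ for some side $I$, which is then unique. Hence
$$Y_t(z)=\sum_B\mathbb I(z\in B)\,\mathbb I(y_t\in B^+). \tag{2}$$

Fix $q\in\mathcal Q_x$, viewed as a measure. Call $B$ *heavy* if $q(B)\ge\epsilon$. The *weight* of its $j$-th side is $q\{z:z_j\in I_j\}$. The *direction* of $B$ is the first index $i$ of smallest weight. Its *level* is the integer $b$ for which this weight lies in $[2^b,2^{b+1})$.

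Partition the heavy boxes into *groups* by shape, direction and level. There are at most
$$G=K\Lambda\big(2+\log_2(W/\epsilon)\big)$$
groups. Within a group of direction $i$, boxes with the same sides $(I_j)_{j\ne i}$ form a *column*.

**Probes.** Each $\mathbb I(y_j\in I_j^+)$ is an indicator $\mathbb I(c_j<y_j)$ with $0\le c_j<N$, or a difference of two such indicators. Multiplying out, we get for each column
$$\prod_{j\ne i}\mathbb I(y_j\in I_j^+)=\sum_c\sigma_c\,\mathbb I(c<y_{-i}),$$
with at most $2^{K-1}$ *corners* $c$ and signs $\sigma_c=\pm1$.

The *probe* at $c$ runs each algorithm $j\ne i$ for $c_j$ steps, and then algorithm $i$ for $N-1$ steps. Like every schedule, it stops when the task is solved. For each box $B$ of the column it reveals
$$Z_B=\mathbb I\big(c<y_{t,-i},\ y_{t,i}\in I_i^+\big).$$

**The rule.** Let $\Phi(q)=\sum_z(q(z)\log q(z)-q(z))$ and $\eta=\gamma\epsilon^{\kappa-1}/(2^KGW)$. For each $x$ keep a vector $q^x\in\mathcal Q_x$, initially the minimizer of $\Phi$. Coordinates that vanish on all of $\mathcal Q_x$ are ignored. In trial $t$, with $q=q^{x_t}$:

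1. Draw a path $\pi'_t$, the *proposal*, whose expected occupation vector is $q$.
2. With probability $1-\gamma$, or if no box is heavy, execute $\pi'_t$ and set $\hat Y_t=0$. Otherwise draw uniformly a nonempty group, then one of its columns, then one of the column's corners $c$. Execute that probe and set
$$\hat Y_t(z)=\frac{\sigma_c}{p_t}\sum_{B\text{ in the column}}Z_B\,\mathbb I(z\in B).$$
Here $p_t$ is the overall probability of the choice made, including the factor $\gamma$.
3. Replace $q^{x_t}$ by the Bregman projection of $qe^{-\eta\hat Y_t}$ onto $\mathcal Q_{x_t}$ with respect to $\Phi$.

The set $\mathcal Q_x$ is a linear image of a flow polytope with $O(KN^K)$ edges. Step 3 is therefore a convex program of polynomial size for fixed $K$, and policies are never enumerated.

## 3 Some useful lemmata

The first lemma replaces all boundedness and moment conditions.

**Lemma 1.** *For every finite list of tasks with the same side information and every schedule $\pi$, some path with fewer than $N$ steps has average profit at least that of $\pi$ minus $(K+1)\epsilon$.*

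*Proof.* Let $F(s)$ be the fraction of tasks unsolved at $\pi(s)$, and let $s_j=2j/\lambda$. Suppose that $\pi$ is longer than $s_J$.

If $F(s_{j+1})\ge F(s_j)/2$ for some $0\le j<J$, cut $\pi$ at $s_j$. This loses at most $F(s_j)$ in reward, and saves time worth at least $2F(s_{j+1})\ge F(s_j)$. Otherwise $F(s_J)\le2^{-J}$, and cutting at $s_J$ loses at most $\epsilon$.

For the resulting schedule, the points $\lceil\pi(s)/h\rceil$ form a chain. Complete it to a path ending at its last point. This path has at most $s_J/h+K<N$ steps. It solves every task that the schedule solves, and increases each delay by at most $Kh$, which costs $K\epsilon$. $\square$

**Lemma 2.** *Condition on the past and on task $t$, and let $\tilde Y_t=\mathbb E\hat Y_t$. Then*
$$\tilde Y_t\le Y_t,\qquad \langle q,Y_t-\tilde Y_t\rangle\le\Lambda\epsilon,\qquad \eta|\hat Y_t|\le1,\qquad \eta\,\mathbb E\langle q,\hat Y_t^2\rangle\le2^KGW\epsilon .$$

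*Proof.* By construction, $\tilde Y_t$ is the sum (2) restricted to heavy boxes. The omitted terms are nonnegative. At most one box of each shape has $y_t\in B^+$, and each omitted box has mass below $\epsilon$. This gives the first two claims.

Consider a group of direction $i$ and level $b$ with $A$ columns. Its boxes are disjoint and heavy, so $A\le W/\epsilon$. All their sides have weight at least $2^b$, and distinct sides of one length are disjoint, so $A\le(W2^{-b})^{K-1}$. A weighted geometric mean of these two bounds gives
$$2^bA\le W\,(W/\epsilon)^{1-1/(K-1)}\le W^2\epsilon^{2-\kappa}. \tag{3}$$

Each probe of the group has probability at least $\gamma/(2^{K-1}GA)$, and at most one box in its column has $Z_B=1$. Thus $\eta|\hat Y_t|\le\epsilon^{\kappa-2}\le1$.

The contribution of the group to $\mathbb E\langle q,\hat Y_t^2\rangle$ is at most
$$\frac{4^{K-1}GA}{\gamma}\sum_{B:\ y_{t,i}\in I_i^+}q(B),$$
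where $B$ runs over the group. These boxes are disjoint and have the same $i$-th side, so their total mass is below $2^{b+1}$. Using (3) and summing over groups gives
$$\mathbb E\langle q,\hat Y_t^2\rangle\le4^KG^2W^2\epsilon^{2-\kappa}/\gamma .$$
Multiplying by $\eta$ completes the proof. $\square$

**Lemma 3.** *For every task sequence and every stationary policy $u$,*
$$\mathbb E\sum_{t=1}^n\big(g_t(u(x_t))-g_t(\pi'_t)\big)\le\tilde O\Big(n\epsilon+\frac{|\mathcal X|\,\epsilon^{1-\kappa}}{\gamma}\Big).$$

*Proof.* Consider the trials with a given $x$, and let $q_1,q_2,\dots$ be the successive values of $q^x$. Let $m$ be the occupation vector of the path given by Lemma 1 for $u(x)$. Write $D_\Phi$ for the Bregman divergence and $\tilde q_t=q_te^{-\eta\hat Y_t}$. Then
$$\eta\langle q_t-m,\hat Y_t\rangle=D_\Phi(m,q_t)-D_\Phi(m,\tilde q_t)+D_\Phi(q_t,\tilde q_t).$$

Projection gives $D_\Phi(m,q_{t+1})\le D_\Phi(m,\tilde q_t)$. Since $e^{-s}-1+s\le s^2$ for $|s|\le1$, the last term is at most $\eta^2\langle q_t,\hat Y_t^2\rangle$. Moreover,
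$$D_\Phi(m,q_1)\le\Phi(m)-\Phi(q_1)\le W(2+K\log N).$$

Lemma 2 and $m\ge0$ give $\langle q_t-m,Y_t\rangle\le\langle q_t-m,\tilde Y_t\rangle+\Lambda\epsilon$. Summing over the $n_x$ trials in question,
$$\mathbb E\sum_t\langle q_t-m,Y_t\rangle\le\frac{W(2+K\log N)}{\eta}+n_x\epsilon\,(\Lambda+2^KGW).$$
Now use (1) and Lemma 1, and sum over $x$. The quantities $W$, $\Lambda$ and $G$ are $\tilde O(1)$. $\square$

**Corollary 4.** *For $\epsilon\in(0,1/2]$ there is a procedure with the following properties in every stochastic environment. It uses $\tilde O(|\mathcal X|\epsilon^{-\kappa})$ tasks, and its expected regret is bounded by a quantity of the same order. It returns a policy $u$ with $\mathbb E[\lambda^*\delta^u-r^u]\le\tilde O(\epsilon)$, and $\lambda^*\delta^u-r^u\le5\epsilon$ with probability at least $1-\epsilon^3$.*

*Proof.* We first describe a test for a price $\lambda\in(0,1]$. Let $g^*(\lambda)=\sup_u(r^u-\lambda\delta^u)$.

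Run the algorithm with $\gamma=1$ and an accuracy smaller than $\epsilon$ by a polylogarithmic factor. Pick a trial uniformly, and draw a proposal for each $x$ from the vectors held before that trial. By Lemma 3, after $\tilde O(|\mathcal X|\epsilon^{-\kappa})$ tasks the expected shortfall of this policy from $g^*(\lambda)$ is at most $\epsilon/2$. By Markov's inequality, the shortfall is at most $\epsilon$ with probability at least $1/2$. All schedules involved have length at most $H/\lambda$, for some $H=\tilde O(1)$ with $H\ge1$.

Repeat this $O(\log(1/\epsilon))$ times. By Hoeffding's inequality, $\tilde O(\epsilon^{-2})$ further tasks estimate every candidate's mean profit to within $\epsilon$. Let $u$ have the largest estimate $\hat g$. Then
$$\hat g\ge g^*(\lambda)-2\epsilon,\qquad r^u-\lambda\delta^u\ge\hat g-\epsilon .$$
We choose the constants so that these inequalities hold in all the $O(\log(1/\epsilon))$ tests below with probability at least $1-\epsilon^3$.

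Start with $[\lambda_-,\lambda_+]=[0,1]$ and test the midpoint $\lambda$. If $\hat g<-2\epsilon$, then $g^*(\lambda)<0$ and so $\lambda^*\le\lambda$. In this case set $\lambda_+=\lambda$. Otherwise set $\lambda_-=\lambda$ and store $u$, which satisfies $r^u-\lambda_-\delta^u\ge-3\epsilon$. Stop as soon as $\lambda_+-\lambda_-\le\epsilon^2/H$.

If $\lambda_-<\epsilon$, then $\lambda^*\le2\epsilon$, and we return the policy that drops every task. Otherwise we return the last stored policy. It has $\delta^u\le2H/\epsilon$, so
$$\lambda^*\delta^u-r^u\le(\lambda_+-\lambda_-)\delta^u+3\epsilon\le5\epsilon .$$

When all tests succeed, every tested price is at least $\lambda_+/2\ge\lambda^*/2$. Each trial then adds at most $1+2H$ to the regret. In any event, all schedules used or returned have delay at most $1+2H^2/\epsilon^2$. Failures therefore contribute $\tilde O(\epsilon)$ per task in expectation. $\square$

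We turn to the tools for the lower bounds. These use one value of the side information, fee $1$, and $\xi=hy$, where $y$ takes values in $\{0,1,\dots,\infty\}^K$. The numbers $h$ and $N$ will now be chosen afresh, and paths may have any finite length. The *survival function* of a signed measure $\mu$ is $z\mapsto\mu\{y:z<y\}$.

**Lemma 5.** *In such an environment, every schedule can be replaced by a path that has the same reward, has no larger delay, and determines the feedback of the schedule.*

*Proof.* The task is unsolved at $\pi(s)$ exactly when $\lfloor\pi(s)/h\rfloor<y$. These lattice points form a chain. Complete it to a path ending at its last point. The path reaches $\lfloor\pi(s)/h\rfloor$ no later than time $s$. $\square$

We may therefore consider only paths. Let $y$ have survival function $F$. The *outcome* of a path $z_0,\dots,z_p$ is the first index at which the task is solved, or "unsolved". The outcome probabilities are
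$$1-F(z_0),\qquad F(z_{j-1})-F(z_j)\quad(1\le j\le p),\qquad F(z_p).$$
For $\theta>0$ define
$$U_F(\pi)=1-F(z_p)-\theta\sum_{j<p}F(z_j).$$

Given a base law $P_\circ$ with survival function $F_\circ$, we always set $\lambda_\circ=\max_\pi U_{F_\circ}(\pi)$ and $h=\theta/\lambda_\circ$. The maximum will exist and be positive. Under any $F$ we then have
$$r^\pi-\lambda_\circ\delta^\pi=U_F(\pi)-\lambda_\circ . \tag{4}$$
In particular, $\lambda_\circ$ is the optimal gain of the base.

**Lemma 6.** *Let $(P_v)_{v\in V}$ be finitely many laws with $P_v\ge P_\circ/2$. Write $p^\pi_v(o)$ and $p^\pi_\circ(o)$ for outcome probabilities, and put*
$$\mathcal I(\pi)=\operatorname{avg}_v\sum_o\frac{(p_v^\pi(o)-p_\circ^\pi(o))^2}{p_\circ^\pi(o)},$$
*with $0/0=0$. Let $T_v\ge0$ be functions of the history of $n$ trials and of the learner's randomization, with $\sum_vT_v\le1$. Then*
$$\operatorname{avg}_v\mathbb E_vT_v\le\frac1{|V|}+\Big(\mathbb E_\circ\sum_{t=1}^n\mathcal I(\pi_t)\Big)^{1/2}.$$

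*Proof.* The divergence $\mathrm{KL}(p^\pi_\circ\|p^\pi_v)$ is at most $\sum_o(p^\pi_v(o)-p^\pi_\circ(o))^2/p^\pi_v(o)$. Its average over $v$ is thus at most $2\mathcal I(\pi)$. Apply the chain rule, Pinsker's inequality and Jensen's inequality. $\square$

The last two lemmata give the construction for the regret lower bound. Let $K=2k+1$, let $2\le M\le D$ be powers of two, and put
$$N=M-1,\qquad V=\{0,\dots,N\}^k,\qquad \Gamma=(1+\log_2M)^k,\qquad L=(k+1)N.$$
Write lattice points as $z=(a_1,b_1,\dots,a_k,b_k,c)$. Put $s_j=a_j+b_j$ for $j\le k$, and $s_{k+1}=c$.

The *corridor* consists of the points for which, at some *stage* $j\le k+1$,
$$s_i=N\ \ (i<j),\qquad s_j\le N,\qquad s_i=0\ \ (i>j).$$
On the corridor, $|z|$ determines all the $s_i$. A *complete* path stays in the corridor for $L$ steps. It splits $N$ steps within each pair in turn, which selects an address $a=(a_1,\dots,a_k)\in V$, and then runs the last algorithm.

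For $v\in V$ define
$$I_j^{=}=\mathbb I(a_j\le v_j,\ b_j\le N-v_j),\qquad I_j^{<}=\mathbb I(a_j<v_j),\qquad I_j^{>}=\mathbb I(b_j<N-v_j),$$
$$\psi_v(z)=\Big(1-\frac cN\Big)_+\prod_{i=1}^kI_i^{=}+\sum_{j=1}^k\big(I_j^{<}+I_j^{>}\big)\prod_{i=j+1}^kI_i^{=} .$$
This is a sum of $K$ survival functions of probability laws. In the first, the last running time is uniform on $\{1,\dots,N\}$. All other running times are deterministic. So $\psi_v$ is the survival function of a positive measure $\nu_v$ of mass $K$, whose finite running times are at most $M$. Let $\bar\nu=\operatorname{avg}_v\nu_v$.

When $s_i=N$, the three indicators compare $a_i$ with $v_i$ and sum to one. When $s_i=0$, we have $I_i^{=}=1$. The sum defining $\psi_v$ therefore telescopes on the corridor:
$$\psi_v(z)=\begin{cases}I_j^{=}+\sum_{i=j}^k(I_i^{<}+I_i^{>})&\text{at stage }j\le k,\\[2pt] 1-\frac cN\,\mathbb I(a=v)&\text{at stage }k+1.\end{cases} \tag{5}$$
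Before the last stage, each term depends on a single coordinate of $v$. This is what allows us to erase all of these terms at once.

**Lemma 7.** *There are signed measures $\mu_v$ of total mass zero, each a linear combination of the $\nu_{v'}$, whose survival functions $\phi_v$ satisfy the following.*

*(a) $\mu_v\ge-\Gamma D\,\bar\nu$.*

*(b) For every $z$, $|\phi_v(z)|\le C\Gamma$ and $\operatorname{avg}_v\phi_v(z)^2\le C\Gamma/D$.*

*(c) On the corridor, $\phi_v(z)=-\frac cNQ(v,a)$, where*
$$|Q(v,a)-\mathbb I(v=a)|\le\Gamma DM^{-k},\qquad \operatorname{avg}_vQ(v,a)^2\le M^{-k}.$$

*Proof.* For functions on $\{0,\dots,N\}$, let $A_l$ average over dyadic intervals of relative length $2^{-l}$, where $0\le l\le\log_2M$. Put $\Delta_0=A_0$ and $\Delta_l=A_l-A_{l-1}$. These are mutually orthogonal projections that sum to the identity. On $L^2(V)$ with the uniform probability measure, define the orthogonal projection
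$$\Pi=\sum_{l:\ 2^{|l|}\le D}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_k},\qquad (\Pi f)(v)=\operatorname{avg}_{v'}\Pi(v,v')f(v').$$

There are $\Gamma$ multi-indices $l$ in all. The kernel of $\Delta_l$ is bounded by $2^l$, and its norm on $L^\infty$ is at most $2$. Hence $|\Pi(v,v')|\le\Gamma D$ and $\|\Pi f\|_\infty\le2^k\Gamma\|f\|_\infty$. Since $D\ge M$, the projection fixes every function of a single coordinate.

Set
$$\mu_v=\nu_v-\operatorname{avg}_{v'}\Pi(v,v')\,\nu_{v'}.$$
Its mass is zero because $\Pi$ fixes constants. Claim (a) follows from $\nu_v\ge0$ and the kernel bound. For fixed $z$, the function $v\mapsto\phi_v(z)$ is the image of $v\mapsto\psi_v(z)$ under $\mathrm{Id}-\Pi$.

For (b), let $f$ be the indicator of an interval. For $l\ge1$, the function $\Delta_lf$ is bounded by one and vanishes outside two intervals of relative length $2^{1-l}$. Thus $\|\Delta_lf\|_2^2\le4\cdot2^{-l}$, which also holds for $l=0$. If $f$ is the indicator of a product of intervals, it follows that
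$$\|f-\Pi f\|_2^2\le\sum_{l:\ 2^{|l|}>D}4^k2^{-|l|}\le4^k\Gamma/D .$$
The function $v\mapsto\psi_v(z)$ is a sum of $K$ such indicators with coefficients in $[0,1]$. This and the $L^\infty$ bound give (b).

For (c), apply $\mathrm{Id}-\Pi$ to (5). At stages $j\le k$ the result is zero, and so is $c$. At the last stage we get the stated formula with
$$Q(v,a)=\mathbb I(v=a)-M^{-k}\Pi(v,a).$$
The kernel bound gives the first inequality. The second holds because $Q(\cdot,a)$ is an orthogonal projection of the indicator of $\{a\}$. $\square$

We now build a base in which leaving the corridor is costly. Put
$$\alpha=K^{-2},\qquad \beta=\frac{\alpha}{16K},\qquad \theta=\frac\alpha{2N},$$
$$S(z)=\sum_{j=1}^{k+1}(k+2-j)\Big(1-\frac{s_j}N\Big)_+,\qquad \chi(z)=\operatorname{avg}_v\psi_v(z)+\sum_{i=1}^K\Big(1-\frac{z_i}M\Big)_+ .$$

Both $S$ and $\chi$ are survival functions of positive measures. For $j\le k$, the term $(1-s_j/N)_+$ arises when pair $j$ has running times $(w,N+1-w)$, with $w$ uniform on $\{1,\dots,N\}$, and all other times are infinite. The terms involving one coordinate arise from a single uniform running time.

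The measure belonging to $\alpha S+\beta\chi$ has mass $\alpha(k+1)(k+2)/2+2K\beta\le1/2$. Complete it to a probability law $P_\circ$ by an atom at $(\infty,\dots,\infty)$. Then $F_\circ\ge1/2$ and $P_\circ\ge\beta\bar\nu$. Let $\omega(\pi)$ be the number of points of a path $\pi$ outside the corridor.

**Lemma 8.** *Every complete path maximizes $U_{F_\circ}$ and has delay at most $2$. Every path satisfies*
$$U_{F_\circ}(\pi)\le\lambda_\circ-\theta^2\omega(\pi).$$

*Proof.* If $s_j\le N$, the averages over $v$ of $I_j^{=}$ and $I_j^{<}+I_j^{>}$ are $(M-s_j)/M$ and $(2N-s_j)/M$. By (5), on the corridor $F_\circ(z)=f(|z|)$ for some function $f$. The term $\alpha S$ gives $f(s)-f(s+1)\ge2\theta$ for $s<L$. Also, a unit step changes $\chi$ by at most $2K/N$.

Let $|z|\le L$, and let $\hat z$ be a nearest corridor point in $\ell_1$ distance with $|\hat z|=|z|$. Their distance is $\sum_j|s_j-\hat s_j|=2e$ for an integer $e$. In passing from $\hat s$ to $s$, each of $e$ units moves to a later group or to a group that is already full. Hence $S(z)-S(\hat z)\ge e/N$. Outside the corridor $e\ge1$, and so
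$$F_\circ(z)-f(|z|)\ge(\alpha-4K\beta)\,e/N\ge\theta . \tag{6}$$

For $|z|\ge L$, compare $z$ with a nearest point having all $\hat s_j=N$. If $e=\sum_j(N-s_j)_+$, the distance is $2e+|z|-L$ and $S(z)\ge e/N$. Therefore
$$F_\circ(z)\ge f(L)-\tfrac\theta4\,(|z|-L). \tag{7}$$

All complete paths have the same value $U^*$. For a path with $p\le L$ steps,
$$U^*-U_{F_\circ}(\pi)=\big[F_\circ(z_p)-f(p)\big]+\theta\sum_{j<p}\big[F_\circ(z_j)-f(j)\big]+\sum_{j=p}^{L-1}\big[f(j)-f(j+1)-\theta f(j)\big].$$
Each term of the last sum is at least $\theta$, so (6) gives the lower bound $\theta^2\omega(\pi)$.

For $p>L$, inequality (7) and $F_\circ\ge1/2$ give
$$U^*-U_{F_\circ}(\pi)\ge\theta\sum_{j<L}\big[F_\circ(z_j)-f(j)\big]+\tfrac\theta4\,(p-L).$$
There are at most $2(p-L)$ points of index at least $L$, and $\theta\le1/8$. So this too is at least $\theta^2\omega(\pi)$.

Thus $U^*=\lambda_\circ$. The case $p=0$ shows that $\lambda_\circ\ge L\theta$. Hence $hL\le1$, which bounds the delay. $\square$

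## 4 Main results

The first result determines the sample complexity up to logarithmic factors.

**Theorem 9.** *Fix $K\ge2$, and let $\kappa=3-1/(K-1)$.*

*(a) For $\epsilon\in(0,1/2]$, there is a procedure that uses $\tilde O(|\mathcal X|\epsilon^{-\kappa})$ tasks and returns an $\epsilon$-optimal policy with probability at least $1-\epsilon^3$ in every stochastic environment.*

*(b) For all sufficiently small $\epsilon$, a procedure that uses at most $n$ tasks and returns an $\epsilon$-optimal policy with probability at least $2/3$ in every stochastic environment must have $n\ge\epsilon^{-\kappa}/C$. This holds already for $|\mathcal X|=1$ and fee $1$.*

*Proof.* Since $\delta^u\ge1$, we have $\lambda^*-\lambda^u\le\lambda^*\delta^u-r^u$. Part (a) is therefore Corollary 4 with accuracy $\epsilon/5$.

For (b) we use a separate, simpler base. Let $N$ be large, $\rho=1-1/N$ and $\alpha=(18K)^{-2}$. The law $P_\circ$ is a mixture of three parts:

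* With weight $1-2\alpha$, all running times are infinite.
* With weight $\alpha$, they are independent, with $\mathbb P(y_i>s)=\rho^s$ for $s=0,1,\dots$.
* With weight $\alpha$, $y$ is uniform on the *slab* of positive integer vectors with $N\le|y|\le N+K$.

The survival function of the slab has the form $w(|z|)$. It is convex in $|z|$, because the number of compositions of $t$ into $K$ positive parts is a convex function of $t\in\mathbb Z$. Also $w(s)=0$ for $s>N$, and
$$w(0)-w(1)\le\frac{K-1}{N-1}\le\frac{2K}N .$$

Thus $F_\circ(z)=f(|z|)$, where $f(s)=1-2\alpha+\alpha\rho^s+\alpha w(s)$. Put $d(s)=f(s)-f(s+1)$. Since $\rho^N\ge1/4$, for all $s\ge0$ we have
$$\frac{\alpha\rho^s}N\le d(s)\le\frac{9K\alpha\rho^s}N,\qquad d(s)-d(s+1)\ge\frac{\alpha\rho^s}{N^2}.$$

Choose $\theta=d(N)/f(N)\le18K\alpha/N$, and let $e(s)=d(s)-\theta f(s)$. A path with $p$ steps has $U_{F_\circ}=\sum_{s<p}e(s)$. Moreover $e(N)=0$, and
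$$e(s)-e(s+1)=d(s)-d(s+1)-\theta d(s)\ge\frac{\alpha\rho^s}{2N^2}.$$
So every path with $N$ steps is optimal, and
$$\lambda_\circ\ge\sum_{s<N}\frac{(N-s)\alpha}{8N^2}\ge\frac\alpha{16}.$$
The delay of such a path is at most $1+N\theta/\lambda_\circ\le289K$.

Let $V$ be the set of positive integer vectors with $|v|=N$, so that $|V|=\binom{N-1}{K-1}$. Define
$$F_v(z)=F_\circ(z)-\zeta\,\mathbb I(z=v),\qquad \zeta=\frac\alpha{4K(2N)^{K-1}}.$$
This changes the masses at the points $v+\{0,1\}^K$ by $\pm\zeta$ and preserves the total mass. These points lie in the slab, which has at most $(K+1)(2N)^{K-1}$ points. Hence $F_v$ belongs to a law $P_v\ge P_\circ/2$.

Under $P_v$, a path ending at $v$ has gain at least $\lambda_\circ+\zeta/(289K)$. A path avoiding $v$ has gain at most $\lambda_\circ$. Take the largest $N$ with $\zeta/(289K)>\epsilon$, which is of order $\epsilon^{-1/(K-1)}$. An $\epsilon$-optimal path must then visit $v$.

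A path visits at most one point $v\in V$, and only that alternative changes its outcome law. Two outcome probabilities change by $\zeta$, and both are at least $\alpha/(4N)$ under $P_\circ$. Hence $\mathcal I(\pi)\le CN\zeta^2/|V|$.

Apply Lemma 6, with $T_v$ indicating that the returned path visits $v$. It gives
$$\frac23\le\frac1{|V|}+\Big(\frac{CnN\zeta^2}{|V|}\Big)^{1/2}.$$
Thus $n\ge N^{3K-4}/C$. Since $(3K-4)/(K-1)=\kappa$, this proves (b). $\square$

The second result concerns the regret.

**Theorem 10.** *Fix $K\ge2$, and let the horizon $n\ge|\mathcal X|$ be known.*

*(a) There is an allocation rule such that, in every stochastic environment,*
$$\mathbb E R_n\le\tilde O\Big(|\mathcal X|^{\frac{K-1}{4K-5}}\;n^{\frac{3K-4}{4K-5}}\Big).$$

*(b) For each given price $\lambda>0$, there is an allocation rule for which $R_n(\lambda)$ obeys the same bound on every task sequence fixed in advance.*

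*(c) Let $K\ge9$ and $k=\lfloor(K-1)/2\rfloor$. For all sufficiently large $n$ and every allocation rule, there is a stochastic environment with $|\mathcal X|=1$ and fee $1$ in which*
$$\mathbb E R_n\ge\frac{n^{\frac{3k+3}{4k+6}}}{C\log^kn}.$$

**Remark 11.** The exponent in (a) is $\frac34-\frac1{16K-20}$. The exponent in (c) is $\frac34-\frac3{8k+12}$, which is at least $15/22$ and at least $\frac34-\frac3{4K+4}$. Hence regret $O(n^{3/4})$ is attainable for every fixed $K$, and no smaller exponent has this property.

Stopping at the first answer matters here. If a probe could keep all algorithms running on a solved task, it could use $\hat Y_t=Y_t/\gamma$. With $\eta=\gamma\epsilon$, the proofs of Lemma 3 and Corollary 4 would then give $\tilde O(\epsilon^{-2})$ tasks and regret $\tilde O(n^{2/3})$ for every fixed $K$ and $\mathcal X$.

*Proof of Theorem 10.* For the upper bounds, let $\epsilon\le1/2$ be a power of two of order $(|\mathcal X|/n)^{1/(\kappa+1)}$.

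For (a), run the procedure of Corollary 4 and then follow the policy it returns. The expected regret is $\tilde O(|\mathcal X|\epsilon^{-\kappa}+n\epsilon)$. This is the stated bound, since $\kappa+1=(4K-5)/(K-1)$.

For (b), run the algorithm with $\gamma=\epsilon$. Replacing a proposal by a probe reduces the profit by at most $1+KW$. Lemma 3 therefore gives the same bound.

For (c), we may assume that $K=2k+1$, since an extra algorithm can be made never to finish. Note that $k\ge4$. Use the construction of Lemmata 7 and 8, with $M$ the least power of four satisfying $M^{2k+3}\ge n$, and with
$$D=M^{(k+3)/2},\qquad \zeta=\frac\beta{2\Gamma D},\qquad P_v=P_\circ+\zeta\mu_v .$$
By Lemma 7(a), $P_v$ is a probability law with $P_v\ge P_\circ/2$. Its survival function is $F_v=F_\circ+\zeta\phi_v$.

Since $k\ge4$, both $\Gamma DM^{-k}$ and $M^2/D$ tend to zero. So for large $n$, and all $v$, $a$ and $z$,
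$$|Q(v,a)-\mathbb I(v=a)|\le\tfrac1{16},\qquad \zeta|\phi_v(z)|\le\theta^2/2 . \tag{8}$$

*The regret of one trial.* By monotonicity, all corridor points of a path that have $c>0$ share one address. Call it $a(\pi)$, and leave it undefined if there are no such points. There are at most $N$ of them.

By Lemma 7(c), the corridor points contribute $\zeta\,w\,Q(v,a(\pi))$ to $U_{F_v}(\pi)-U_{F_\circ}(\pi)$. Here $0\le w\le1+\theta N\le2$, with $w\ge1$ for a complete path. The contribution is zero if $a(\pi)$ is undefined. By (8), each point outside the corridor contributes at most $\theta^2/2$. Lemma 8 now gives
$$U_{F_v}(\pi)-\lambda_\circ\le2\zeta\,\mathbb I(a(\pi)=v)+\frac\zeta8-\frac{\theta^2}2\,\omega(\pi).$$

A complete path with address $v$ has $U_{F_v}-\lambda_\circ\ge15\zeta/16$ and delay at most $2$. By (4), the optimal gain under $P_v$ satisfies $\lambda^*_v\ge\lambda_\circ+3\zeta/8$. Using (4) again, together with $\delta^\pi\ge1$, we find that under $P_v$ every path satisfies
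$$\lambda_v^*\delta^\pi-r^\pi\ge\frac\zeta4-2\zeta\,\mathbb I(a(\pi)=v)+\frac{\theta^2}2\,\omega(\pi). \tag{9}$$

*The information in one trial.* The probability of being solved at $z_0=0$ is unchanged, since $\phi_v(0)=0$. A step that takes a coordinate above $M$ solves no task under any of the laws. Under $P_\circ$, every other step solves the task with probability at least $\beta/M$, by the last sum in $\chi$. The outcome "unsolved" has probability at least $1/2$.

Consider first the outcomes whose probabilities involve only corridor points. By Lemma 7(c), at most $N$ of the step probabilities change, each by $\zeta|Q(v,a(\pi))|/N$. The probability of "unsolved" changes by at most $\zeta|Q(v,a(\pi))|$. These outcomes contribute at most $C\zeta^2M^{-k}$ to $\mathcal I(\pi)$.

At most $2\omega(\pi)$ outcomes involve a point outside the corridor. By Lemma 7(b), each contributes at most $C\zeta^2M\Gamma/D$. Thus
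$$\mathcal I(\pi)\le C\zeta^2\Big(M^{-k}+\frac{M\Gamma}D\,\omega(\pi)\Big). \tag{10}$$

*Combining the two bounds.* Let $B=4\zeta n/\theta^2$. Modify the allocation rule so that it drops all remaining tasks as soon as its next path would make $\sum_t\omega(\pi_t)$ exceed $B$. Let $T_v$ be the fraction of the $n$ trials in which the modified rule uses a path with address $v$. Then $\sum_vT_v\le1$.

Sum the right-hand side of (9) along the original rule. If the budget $B$ is exceeded, the last terms add up to at least $2\zeta n$, so the sum is at least $n\zeta/4$. Otherwise the two rules agree, and the sum is at least $n\zeta(1/4-2T_v)$. The original rule therefore satisfies
$$\mathbb E_vR_n\ge n\zeta\Big(\frac14-2\,\mathbb E_vT_v\Big).$$

For the modified rule, (10) and the choices of $D$, $\zeta$ and $M$ give
$$\sum_{t=1}^n\mathcal I(\pi_t)\le C\zeta^2\Big(nM^{-k}+\frac{M\Gamma B}D\Big)\le Cn\zeta^2\Big(M^{-k}+\frac{M^3}{D^2}\Big)\le\frac{Cn}{\Gamma^2M^{2k+3}}\le\frac C{\Gamma^2}.$$
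By Lemma 6, $\operatorname{avg}_v\mathbb E_vT_v\le M^{-k}+C/\Gamma$, which is at most $1/16$ for large $n$. Hence some $v$ has $\mathbb E_vR_n\ge n\zeta/8$.

Finally, $M\le4n^{1/(2k+3)}$ gives $\zeta\ge n^{-(k+3)/(4k+6)}/(C\log^kn)$, and (c) follows. $\square$

## 5 Conclusions and further work

We studied rate maximization when $K$ algorithms race on each task and the race stops at the first answer. The number of algorithms determines the polynomial order of the cost of learning. The worst-case sample complexity exponent is exactly $3-1/(K-1)$, and the regret exponent is $3/4-\Theta(1/K)$. No independence, smoothness or moment condition on the running times of a task is needed.

We have not determined the regret exponent for any individual $K$. For small $K$, the construction of Theorem 9(b) gives the lower bound $n^{1-1/\kappa}/C$, by letting $T_v$ be the fraction of trials that visit $v$. This already exceeds $\sqrt n$ for $K\ge3$. Our upper bound charges every probe its full cost, so probes that stay close to good schedules might improve it.

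The lower bounds use environments that depend on the horizon or the accuracy, and they leave open the growth of the regret in one fixed environment. The logarithmic factors grow exponentially with $K$. It would also be interesting to let the fee depend on which algorithm wins, as it would when the algorithms deliver solutions of different quality.
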